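# How Much Does Interaction Help in Estimating Set Intersection?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two parties with shared randomness hold sets $A,B\subseteq[u]$ with $|A|\le a$, $|B|\le b$ and $a\le b$. They want a $1\pm\varepsilon$ estimate of $|A\cap B|$ whenever this number is at least $t$. Pagh, Stöckel and Woodruff (PODS 2014) proved that a single summary of the larger set needs $\Omega(\varepsilon^{-2}b/t)$ bits. We ask: *What is the cost when the parties may refine their summaries over $r$ rounds?* Let $\Delta=\min\{a/t,\,u/b\}$, and let $\log^{(r)}$ be the $r$-fold iterated logarithm, truncated below at 1.

- Suppose $24t\le a\le b\le u/3$, $\varepsilon\le 1/10$, the failure probability is $\delta\le1/3$, and $t\ge3\varepsilon^{-2}\ln(1/\delta)$. Then for every $r$ the optimal number of bits is
$$\Theta\!\left(\frac{\log(1/\delta)}{\varepsilon^2}\cdot\frac at\cdot\Big(\log^{(r)}\Delta+\log\frac ba\Big)\right),$$
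with absolute constants. In the same range, the bound for a single summary improves by a factor $\log\Delta\cdot\log(1/\delta)$.
- For $a=b$ and root-mean-square error $\varepsilon\max\{t,|A\cap B|\}$, we find the leading constant. The cost is $(1+o(1))\,\varepsilon^{-2}(a/t)\log^{(r)}\Delta$ bits as $\varepsilon\to0$, $\varepsilon^2t\to\infty$ and $\log^{(r)}\Delta\to\infty$.

## 1. INTRODUCTION

The size of an intersection can be estimated from short summaries of the sets. When the sets are stored at different sites, the second site can also read the first summary, discard the elements it rules out, and reply with a more precise summary of what is left. This paper answers the question:

*How many bits must be exchanged, in $r$ rounds, to estimate the size of an intersection with relative error $\varepsilon$?*

**Motivation.** Distributed query processors exchange approximate membership filters to shrink the inputs of a join, and they use estimates of join sizes to choose a plan. Each exchange adds latency, so it is useful to know what one more round saves.

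### 1.1 Brief history

Min-wise hashing is due to Broder [4]. Li and König [11] reduced its space by keeping only a few bits of each sample. Pagh, Stöckel and Woodruff [13] asked whether this is optimal. Their lower bound shows that it is, up to a constant factor, at any fixed Jaccard similarity strictly between 0 and 1. Their hard instance has one large and one small set, and they observe that such instances can become easy under two-way communication.

### 1.2 Our contribution

First, we extend the lower bound of [13] from one message to any number of messages, and strengthen it until it is tight. The result shows how the cost depends jointly on the rounds, the accuracy, the confidence, both set sizes and the universe size.

Second, for sets of equal size we determine the leading constant. In this regime the first message accounts for almost all of an optimal protocol. It describes a sample of $(1+o(1))\varepsilon^{-2}a/t$ elements with $(1+o(1))\log^{(r)}\Delta$ bits each, and no other method does better.

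We treat two sets only. We do not determine the cost when $t<3\varepsilon^{-2}\ln(1/\delta)$.

## 2. PREVIOUS WORK

**Problem definition.** Alice holds $A\subseteq[u]$ with $|A|\le a$, and Bob holds $B\subseteq[u]$ with $|B|\le b$, where $a\le b$. They share a public coin. An *$r$-round protocol* has at most $r$ alternating messages, in an order fixed by the protocol. Either player may begin, and the receiver of the last message outputs an estimate $\hat S$ of $S=|A\cap B|$. The cost is the worst-case total number of bits.

Throughout, $\log$ is to base 2, $\log^{(0)}x=x$, $\log^{(r)}x=\max\{1,\log\log^{(r-1)}x\}$, and
$$d=a/t,\qquad \Delta=\min\{d,\,u/b\}.$$

**Definition 1.** A protocol is *$(\varepsilon,\delta)$-accurate* if $\Pr[\,|\hat S-S|>\varepsilon\max\{t,S\}\,]\le\delta$ on every input. It has *root-mean-square error $\varepsilon$* if $\mathbb E(\hat S-S)^2\le\varepsilon^2\max\{t,S\}^2$ on every input.

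### 2.1 Lower bounds

The bound of [13] comes from composing Index with a variant of Gap-Hamming. With unlimited rounds, Chakrabarti and Regev [6] proved the $\Omega(\varepsilon^{-2})$ bound for Gap-Hamming itself. Woodruff and Zhang [16] composed a gap problem with disjointness, which gives $\Omega(d/\varepsilon^2)$ for constant $\delta$.

Sağlam and Tardos [15] proved that disjointness of $d$-element sets costs $\Theta(d\log^{(r)}d)$ bits in $r$ rounds; see also [5, 10]. Duplicating elements turns this into a lower bound for our problem, but one that does not grow with $1/\varepsilon$. For disjointness of sets of unequal sizes, see Pătraşcu [14].

Closest in method are the information-theoretic proof of Gap-Hamming by Hadar, Liu, Polyanskiy and Shayevitz [8] and Liu's work [12] on estimating the correlation of sparse Bernoulli variables. Liu treats one round and unlimited rounds, up to constant factors. He gives a protocol whose number of rounds grows like $\log^*$, and leaves open whether the number of rounds must grow. His inputs are close to independent, which in our notation means $u\approx ab/t$.

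### 2.2 Filtering techniques

Håstad and Wigderson [9] let each player shrink the other's set by naming a random superset of their own. Sağlam and Tardos [15] let the densities of these supersets decrease along a tower. Our protocol applies their scheme to a sample. It also needs an unbiased correction for false positives, and a safeguard for large intersections, where filtering stops shrinking the sets.

| Source | Bound | Setting |
|---|---|---|
| Pagh–Stöckel–Woodruff [13] | $\Omega(d/\varepsilon^2)$ | one round, constant $\delta$ |
| Woodruff–Zhang [16] | $\Omega(d/\varepsilon^2)$ | any rounds, constant $\delta$ |
| Sağlam–Tardos [15] | $\Omega(d\log^{(r)}d)$ | $r$ rounds, large universe |
| Liu [12] | $\Theta(d\log d/\varepsilon^2)$ and $\Theta(d/\varepsilon^2)$ | one round and unlimited rounds; random, nearly independent inputs |
| Theorem 2 | $\Theta(d\log^{(r)}\Delta\cdot\log(1/\delta)/\varepsilon^2)$ | $r$ rounds, under condition (1) |
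| Theorem 4 | $(1+o(1))\,d\log^{(r)}\Delta/\varepsilon^2$ | $r$ rounds, root-mean-square error, asymptotic |

*Table 1: Bounds in bits for $a=b$.*

## 3. OUR RESULTS

The first two theorems assume
$$24t\le a\le b\le u/3,\qquad 0<\varepsilon\le\tfrac1{10},\qquad 0<\delta\le\tfrac13,\qquad t\ge3\varepsilon^{-2}\ln(1/\delta).\tag{1}$$
All hidden constants are absolute. In particular, they do not depend on $r$.

**Theorem 2.** *Assume (1). For every $r\ge1$, the minimum cost of an $(\varepsilon,\delta)$-accurate $r$-round protocol is*
$$\Theta\!\left(\frac{\log(1/\delta)}{\varepsilon^2}\cdot\frac at\cdot\Big(\log^{(r)}\Delta+\log\frac ba\Big)\right).$$
*The lower bound holds even under the promise $S\ge t$.*

Thus, for $a=b$, it takes $\log^*\Delta\pm O(1)$ rounds to come within a constant factor of the unlimited-round cost.

Theorem 2 lets the protocol choose who speaks. In the setting of [13] the larger set must be summarized, and then the cost is higher.

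**Theorem 3.** *Assume (1). An $(\varepsilon,\delta)$-accurate protocol consisting of one message from Bob costs $\Omega(\varepsilon^{-2}\log(1/\delta)\,(b/t)\log\Delta)$ bits, even under the promise $S\ge t$.*

Taking $a=\lceil24t\rceil$ and $\delta=1/3$ recovers the bound $\Omega(\varepsilon^{-2}b/t)$ of [13].

**Theorem 4.** *Let $a=b$. Along any sequence of parameters with $\varepsilon\to0$, $\varepsilon^2t\to\infty$ and $\log^{(r)}\Delta\to\infty$, the minimum cost of an $r$-round protocol with root-mean-square error $\varepsilon$ is*
$$(1+o(1))\,\varepsilon^{-2}\,(a/t)\,\log^{(r)}\Delta .$$

The lower bounds use inputs made of independent blocks, each of which contributes to the intersection with probability $\theta$. We write a block as a hidden mixture of two kinds. A rare *active* block has nearly independent inputs and carries all the signal about $\theta$. An *inactive* block never contributes. Since the players are not told which blocks are active, we can measure the signal on active blocks and charge the communication to inactive ones. This is what lets us handle universes much smaller than $ab/t$.

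It then remains to compare signal and cost on one block. The iterated logarithm, with its sharp constant, comes from a stopping-time argument for a pair of martingales.

## 4. LOWER BOUND

### 4.1 Preliminaries

Entropy, mutual information and the divergence $\mathrm{KL}$ are measured in nats. Let $\phi(x)=x\ln x-x+1$. This function is convex and nonnegative, and $\mathrm{KL}(P\|Q)=\mathbb E_Q\,\phi(dP/dQ)$.

**Transcripts.** In a private-coin protocol, $\Pr[\Pi=\pi\mid x,y]$ is a function of $(x,\pi)$ times a function of $(y,\pi)$. Hence independent inputs remain independent given any prefix of the transcript $\Pi$. The following identities are known [8, 12, 17].

**Lemma 5.** *Let $(X,Y)\sim P$, and let $Q$ be the product of the marginals of $P$. For a private-coin protocol, let $K_X,K_Y,K_\Pi$ be the divergences, of $P$ from $Q$, of the laws of $(X,\Pi)$, $(Y,\Pi)$ and $\Pi$ respectively. Put $\mathcal E=I_P(X;Y)-I_P(X;Y\mid\Pi)$. Then*
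$$\mathcal E=K_X+K_Y-K_\Pi\ge\max\{K_X,K_Y\},\tag{2}$$
$$I_P(X,Y;\Pi)=I_P(X;\Pi\mid Y)+I_P(Y;\Pi\mid X)+\mathcal E.\tag{3}$$

*Proof.* We have $I_P(X;Y)=\mathrm{KL}(P_{XY\Pi}\|Q_{XY\Pi})$. Substituting $Q(x,y,\pi)=Q(x,\pi)Q(y,\pi)/Q(\pi)$ turns this into $I_P(X;Y\mid\Pi)+K_X+K_Y-K_\Pi$. Data processing gives $K_\Pi\le\min\{K_X,K_Y\}$. Identity (3) is the chain rule. ∎

**Hellinger distance.** Let $h^2(P,Q)=1-\sum\sqrt{PQ}$. The function $h$ is a metric and $h^2$ is jointly convex. Write $\Pi_{xy}$ for the law of the transcript on input $(x,y)$.

**Fact 6** ([1]). *If a fair bit selects a sample from $P$ or from $Q$, the mutual information between the bit and the sample is at least $h^2(P,Q)\ln2$. Every private-coin protocol satisfies $h(\Pi_{xy},\Pi_{x'y'})=h(\Pi_{xy'},\Pi_{x'y})$.*

**Fisher information.** Our statistical models are mixtures of finitely many fixed distributions, with weights that are positive polynomials in $\theta\in(0,1)$. They are therefore regular. In particular the Fisher information $J$ satisfies $\mathrm{KL}(P_{\theta+x}\|P_\theta)=J(\theta)x^2/2+o(x^2)$.

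**Fact 7** (van Trees inequality with a squared-cosine prior; see [7]). *If a regular model has Fisher information at most $J$ on an interval of length $\ell$, then every estimator of $\theta$ has worst-case mean squared error at least $1/(J+4\pi^2/\ell^2)$ on that interval.*

### 4.2 A Communication Problem and its Application to Set Intersection

**Definition 8.** In a *$(w,q)$-block*, where $w\ge1$ and $q\ge2$, Alice holds $X=(i,x)\in[w]\times[q]$ and Bob holds $Y\in[q]^w$. The block is a *match* if $Y(i)=x$. Let $\nu$ be the uniform distribution on $(X,Y)$. Let $\mu_1$ and $\mu_0$ be $\nu$ conditioned on a match and on no match, and put $\mu_\theta=(1-\theta)\mu_0+\theta\mu_1$.

Every $\mu_\theta$ has uniform marginals, and $\nu=\mu_{1/q}$.

To obtain sets, view $X$ as a one-element subset of $[w]\times[q]$, and $Y$ as the subset $\{(i,Y(i)):i\in[w]\}$. Take $n$ independent blocks from $\mu_\theta$ on disjoint universes, and replace every element by $m$ copies. This gives
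$$|A|=mn,\quad |B|=mnw,\quad \text{universe size } mnwq,\quad S\sim m\cdot\mathrm{Bin}(n,\theta).\tag{4}$$

We attach two quantities to a private-coin protocol on one block.

**Cost.** A *splitter* is a random variable $G$, jointly distributed with $(X,Y)\sim\mu_0$, given which $X$ and $Y$ are independent. The players do not see it. As in [1], put $\mathrm{CIC}=I_{\mu_0}(X,Y;\Pi\mid G)$.

The *standard splitter* tosses a fair coin and reveals the coin together with either $X$ or $Y$. For this splitter $2\,\mathrm{CIC}=I_{\mu_0}(X;\Pi\mid Y)+I_{\mu_0}(Y;\Pi\mid X)$. Since $I_{\mu_0}(X;Y)=\ln\frac q{q-1}\le\ln2$, identity (3) gives
$$I_{\mu_0}(X,Y;\Pi)\le2\,\mathrm{CIC}+\ln2.\tag{5}$$

**Signal.** For a view $\mathcal V\in\{(X,\Pi),\,(Y,\Pi),\,\Pi\}$, the likelihood ratio of $\mu_1$ to $\nu$ is $\Lambda=q\,\nu(\text{match}\mid\mathcal V)\in[0,q]$. Let $\chi_X,\chi_Y,\chi_\Pi$ be the three values of $\mathbb E_\nu(\Lambda-1)^2$, and put
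$$\Gamma=\chi_X+\chi_Y-\chi_\Pi .$$
By Jensen's inequality $\chi_\Pi\le\min\{\chi_X,\chi_Y\}$, so each of the three is at most $\Gamma$.

**Definition 9.** A block is *$(\lambda,c)$-hard* for a given speaking order if, for some splitter, every private-coin protocol on the block with that order satisfies $\Gamma\le q(\mathrm{CIC}+c)/\lambda$.

The next lemma combines the tensorization used in [2, 8, 17] with the hidden mixture.

**Lemma 10.** *Consider a protocol of cost $s$ on $n$ independent blocks that are $(\lambda,c)$-hard for its speaking order. Let $O_\theta$ be the law of its output when each block is drawn from $\mu_\theta$. For $0<\theta<1/q$ and $0<\gamma\le1/2$,*
$$\mathrm{KL}(O_{(1+\gamma)\theta}\|O_\theta)\le\Big(\frac12+O(\gamma)\Big)\Big(\frac q{q-1}\Big)^2\,\frac{\gamma^2\theta}{\lambda}\Big(\frac{s\ln2}{1-q\theta}+cn\Big).$$

*Proof.* By convexity of KL, we may fix all coins. Put $p=q\theta$ and $\rho=\gamma/(q-1)$.

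*One active block.* Let $P=\mu_{(1+\gamma)/q}=\nu+\rho(\mu_1-\nu)$, and run any private-coin protocol on $P$. Each divergence in (2) has the form $\mathbb E_\nu\,\phi(1+\rho(\Lambda-1))$, where $|\rho(\Lambda-1)|\le\gamma$. Since $\phi(1+x)=x^2/2+O(|x|^3)$ for $|x|\le1/2$, we get
$$\mathcal E\le\big(\tfrac12+O(\gamma)\big)\rho^2\,\Gamma.\tag{6}$$

*The mixture.* Generate block $j$ as follows. With probability $p$, set $G_j=\star$ and draw $(X_j,Y_j)$ from $P$. Otherwise draw it from $\mu_0$ and let $G_j$ be its splitter. The block then has law $\mu_{(1+\gamma)\theta}$. Replacing $P$ by $\nu$ gives $\mu_\theta$ and does not change the law of $\mathbf G=(G_1,\dots,G_n)$.

Given $\mathbf G$, the second input law is the product of the marginals of the first. The output is a function of one player's view. So (2), applied for each value of $\mathbf G$, gives
$$\mathrm{KL}(O_{(1+\gamma)\theta}\|O_\theta)\le I(\mathbf X;\mathbf Y\mid\mathbf G)-I(\mathbf X;\mathbf Y\mid\Pi,\mathbf G).\tag{7}$$
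Here and below, information is measured under the first law.

*Isolating a block.* Let $W_j=(\mathbf G_{-j},\mathbf X_{<j},\mathbf Y_{>j})$, which is independent of $(G_j,X_j,Y_j)$. Given $W_j$, Alice can privately sample $\mathbf X_{>j}$ and Bob can privately sample $\mathbf Y_{<j}$. This defines a private-coin protocol on block $j$, with the same speaking order, that does not depend on $G_j$. Let $\Gamma_j$ and $\mathrm{CIC}_j$ be its signal and cost, averaged over $W_j$.

By the chain rule,
$$I(\mathbf X;\mathbf Y\mid\Pi,\mathbf G)=\sum_jI(X_j;\mathbf Y\mid\Pi,\mathbf G,\mathbf X_{<j})\ge\sum_jI(X_j;Y_j\mid\Pi,G_j,W_j).$$
So the right side of (7) is at most
$$\sum_j\big[I(X_j;Y_j\mid G_j)-I(X_j;Y_j\mid\Pi,G_j,W_j)\big].$$
Both terms in the bracket vanish when $G_j\ne\star$. By (6), the sum is at most
$$\big(\tfrac12+O(\gamma)\big)\,p\rho^2\sum_j\Gamma_j.\tag{8}$$

*Charging the communication.* Given $\mathbf G$, the blocks are independent. Hence
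$$I(X_j;\Pi\mid Y_j,G_j,W_j)\le I(X_j;\Pi\mid\mathbf X_{<j},\mathbf Y,\mathbf G),$$
and these terms sum to at most $I(\mathbf X;\Pi\mid\mathbf Y,\mathbf G)$. The symmetric statement for $Y_j$ follows by taking the blocks in reverse order. Together with (2) and (3), this gives
$$s\ln2\ge H(\Pi)\ge\sum_j\big[I(X_j;\Pi\mid Y_j,G_j,W_j)+I(Y_j;\Pi\mid X_j,G_j,W_j)\big]\ge(1-p)\sum_j\mathrm{CIC}_j .$$
The last step keeps only the case $G_j\ne\star$. There the inputs are conditionally independent, so (3) holds with $\mathcal E=0$.

Now substitute $\Gamma_j\le q(\mathrm{CIC}_j+c)/\lambda$ into (8). ∎

### 4.3 The Equality Problem

For $w=1$, a block consists of $X,Y\in[q]$, and a match means $X=Y$. The following lemma is the core of the lower bound.

**Lemma 11.** *If $g=\log^{(r)}q\ge16$, then the $(1,q)$-block is $(\lambda,4)$-hard for every order of at most $r$ messages, where*
$$\lambda=g\ln2-2\ln g-1 .$$

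*Proof.* Pad the protocol to $r$ messages. Draw the transcript under $\nu$, and draw $Z\in[q]$ uniformly and independently. For $0\le i\le r$ define
$$\alpha_i(z)=q\,\nu(X=z\mid\Pi_{\le i}),\qquad\beta_i(z)=q\,\nu(Y=z\mid\Pi_{\le i}),$$
and put $U_i=\alpha_i(Z)$ and $V_i=\beta_i(Z)$.

Both sequences are martingales for the filtration generated by $(Z,\Pi_{\le i})$. They start at 1 and take values in $[0,q]$. A message from Alice leaves $V_i$ unchanged, and a message from Bob leaves $U_i$ unchanged. So $U_iV_i$ is also a martingale. Further, $\Phi_i=\phi(U_i)+\phi(V_i)$ is a nonnegative submartingale, and
$$\mathbb E\,\Phi_r=I_\nu(X;\Pi)+I_\nu(Y;\Pi)=I_\nu(X,Y;\Pi).$$

*Step 1: the signal.* Write $U=U_r$ and $V=V_r$. The likelihood ratios of the three views are $\beta_r(X)$, $\alpha_r(Y)$ and $\frac1q\sum_z\alpha_r(z)\beta_r(z)$. Therefore
$$\chi_X+1=\mathbb E[UV^2],\qquad\chi_Y+1=\mathbb E[U^2V],\qquad\chi_\Pi+1\ge\mathbb E[U^2V^2]/q,$$
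where the last bound drops the cross terms of a square. Thus $\Gamma\le\mathbb E[UV(U+V-UV/q)]$.

The factor $U+V-UV/q$ equals $q-(q-U)(q-V)/q$, so it is at most $q$. It is also at most $2\max\{U,V\}$. Since $\mathbb E[UV]=1$, for every $T>0$ we get
$$\Gamma\le q\,\mathbb E\big[UV;\ \max\{U,V\}\ge T\big]+2T.\tag{9}$$

*Step 2: stopping along a tower.* Let $g_1=g$ and $g_{i+1}=2^{g_i}$, so that $g_{r+1}=q$. Put $T_0=1$, and $T_i=g_{i+1}/g^2$ for $1\le i\le r$. The thresholds increase, and for $1\le i\le r$ they satisfy
$$T_{i-1}\le g_i/g,\qquad \ln T_i-1=g_i\ln2-2\ln g-1\ge\lambda g_i/g>0 .$$
In particular $T_{i-1}/(\ln T_i-1)\le1/\lambda$.

Let $\sigma$ be the first $i\ge1$ with $\max\{U_i,V_i\}\ge T_i$. On the event $\sigma=i$, the coordinate that did not move in round $i$ is at most $T_{i-1}$. The other coordinate has a value $x\ge T_i$, and so $x\le\phi(x)/(\ln T_i-1)$. Hence $U_iV_i\le\Phi_i/\lambda$ on this event. The martingale and submartingale properties now give
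$$\mathbb E\big[UV;\ \max\{U,V\}\ge T_r\big]\le\sum_{i=1}^r\mathbb E[U_iV_i;\ \sigma=i]\le\frac1\lambda\sum_{i=1}^r\mathbb E[\Phi_i;\ \sigma=i]\le\frac{\mathbb E\,\Phi_r}\lambda .$$
Take $T=T_r=q/g^2$ in (9). Since $2\lambda\le g^2$, we obtain
$$\Gamma\le q\,\big(I_\nu(X,Y;\Pi)+1\big)/\lambda.\tag{10}$$

*Step 3: passing to inactive blocks.* Let $G$ be a uniformly random subset of $[q]$ of size $\lfloor q/2\rfloor$. Draw $X$ uniformly from $G$ and $Y$ uniformly from its complement. This is a splitter, and
$$I(X,Y;G)=\ln\frac{q(q-1)}{\lfloor q/2\rfloor\lceil q/2\rceil}\le\ln4 .$$
So $I_{\mu_0}(X,Y;\Pi)\le\mathrm{CIC}+\ln4$. Conditioning on whether the block is a match gives
$$I_\nu(X,Y;\Pi)\le\ln2+I_{\mu_0}(X,Y;\Pi)+\frac{\ln q}q\le\mathrm{CIC}+3 .$$
Together with (10), this proves the lemma. ∎

To absorb the additive constant we need one block with $c=0$. The proof follows the treatment of AND in [1].

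**Lemma 12.** *The $(1,3)$-block is $(\Omega(1),0)$-hard for every speaking order.*

*Proof.* Use the standard splitter. The six non-matching inputs form a cycle in which neighbours share the value of $X$ or of $Y$. The cost CIC is the average, over the six edges, of the information that $\Pi$ gives about a uniformly random endpoint. By Fact 6 and the triangle inequality, any two non-matching inputs have transcripts at squared Hellinger distance $O(\mathrm{CIC})$.

For $\{x,y,z\}=[3]$, Fact 6 gives $h(\Pi_{xx},\Pi_{yz})=h(\Pi_{xz},\Pi_{yx})$. So the same bound holds among all nine inputs.

Let $\bar\Pi_x=\frac13\sum_y\Pi_{xy}$. Since $\Pi_{xx}\le3\bar\Pi_x$ pointwise,
$$\sum_\pi\frac{(\Pi_{xx}(\pi)-\bar\Pi_x(\pi))^2}{\bar\Pi_x(\pi)}\le2(1+\sqrt3)^2\,h^2(\Pi_{xx},\bar\Pi_x)=O(\mathrm{CIC}),$$
by convexity of $h^2$. The average of the left side over $x$ is $\chi_X$. The same argument bounds $\chi_Y$, and $\Gamma\le\chi_X+\chi_Y$. ∎

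### 4.4 The Index Problem

The next lemma yields the term $\log(b/a)$. The idea of bounding information by discrepancy is due to Braverman and Weinstein [3].

**Lemma 13.** *For $w\ge2$, the $(w,2)$-block is $(\Omega(\log w),1)$-hard for every speaking order.*

*Proof.* Use the standard splitter. Here $\nu=(\mu_0+\mu_1)/2$ and $|\Lambda-1|\le1$. Hence each of $\chi_X,\chi_Y$ is at most $\mathbb E_\nu|\Lambda-1|$, which is the total variation distance between the laws of that view under $\mu_0$ and $\mu_1$. It suffices to show that
$$\mu_0(E)-\mu_1(E)=O\big((\mathrm{CIC}+1)/\log w\big)$$
for every event $E$ determined by one player's view.

Let $\alpha_\pi$ and $\beta_\pi$ be the densities of $X$ and $Y$ given $\Pi=\pi$ under $\nu$, relative to the uniform distributions. Then $\Pr[\pi\mid x,y]=\nu(\pi)\alpha_\pi(x)\beta_\pi(y)$. Since $\mu_0\le2\nu$,
$$I_{\mu_0}(X,Y;\Pi)\ge\mathbb E_{\mu_0}\big[\ln\alpha_\Pi(X)+\ln\beta_\Pi(Y)\big]-\ln2 .$$
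The negative part of each logarithm has expectation at most $1/e$ under $\nu$, because $x\ln(1/x)\le1/e$. So it has expectation at most $2/e$ under $\mu_0$. By (5), the two positive parts have total expectation at most $2\,\mathrm{CIC}+3$ under $\mu_0$.

Put $T=w^{1/8}$, and let $L$ be the event that $\alpha_\Pi(X)<T$ and $\beta_\Pi(Y)<T$. By Markov's inequality, $\mu_0(\bar L)\le(2\,\mathrm{CIC}+3)/\ln T$.

Let $\xi(X,Y)$ be $1$ on a match and $-1$ otherwise. For any function $f$ with values in $[0,T]$, independence of the coordinates of $Y$ gives
$$\mathbb E_Y\big(\mathbb E_X[f(X)\xi(X,Y)]\big)^2=\sum_{i=1}^w\Big(\frac{f(i,1)-f(i,2)}{2w}\Big)^2\le\frac{T^2}{4w}.$$
Thus $|\mathbb E_\nu[f(X)f'(Y)\xi(X,Y)]|\le T^2/(2\sqrt w)$ whenever $f$ and $f'$ take values in $[0,T]$.

For each $\pi$, the event $E\cap L$ is a rectangle on which $\alpha_\pi,\beta_\pi<T$. Also $\mu_1-\mu_0=2\xi\nu$. Averaging over $\pi\sim\nu$ gives $|\mu_0(E\cap L)-\mu_1(E\cap L)|\le T^2/\sqrt w$. Therefore
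$$\mu_0(E)-\mu_1(E)\le\frac{8(2\,\mathrm{CIC}+3)}{\ln w}+w^{-1/4}.\qquad∎$$

**Lemma 14.** *The $(w,q)$-block is $(\Omega(w\log q),1)$-hard for a single message from Bob.*

*Proof.* Use the standard splitter. The law of $(Y,\Pi)$ is the same under all $\mu_\theta$, so $\chi_Y=\chi_\Pi=0$. Let $V=q\Pr[Y(i)=x\mid\Pi]$, for a uniform and independent pair $(i,x)$. Then $\Gamma=\chi_X=\mathbb E(V-1)^2$.

The ratio $\phi(x)/(x-1)^2=\int_0^1\frac{1-v}{1+v(x-1)}\,dv$ decreases in $x$. Hence $(V-1)^2\le(q-1)^2\phi(V)/\phi(q)=O(q/\log q)\,\phi(V)$. Finally, by independence of the coordinates of $Y$ and by (5),
$$w\,\mathbb E\,\phi(V)=\sum_iI(Y(i);\Pi)\le I(Y;\Pi)\le2\,\mathrm{CIC}+\ln2.\qquad∎$$

### 4.5 Proof of the Lower Bounds in Theorems 2 and 3

Take an $(\varepsilon,\delta)$-accurate protocol of cost $s$. Set
$$n=\lceil3d\varepsilon^{-2}\ln(1/\delta)\rceil,\qquad m=\lfloor a/n\rfloor,\qquad\theta=4/d,\qquad\gamma=5\varepsilon .$$
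By (1) we have $n\le a$, so $a/2\le mn\le a$.

Consider any $(\lambda,c)$-hard block with $w\le b/a$ and $q\le\min\{d/8,\,u/b\}$. The sets in (4) are then legal inputs, and $q\theta\le1/2$.

Under either $\theta$ or $(1+\gamma)\theta$, a Chernoff bound puts $S$ within a factor $1\pm\varepsilon$ of its mean, except with probability $2e^{-\varepsilon^2n\theta/3}\le2\delta^4$. Both means are at least $2t$, so on this event the promise $S\ge t$ holds.

For $\varepsilon\le1/10$ we have $(1+\varepsilon)^2<(1-\varepsilon)^2(1+5\varepsilon)$. So a threshold on $\hat S$ distinguishes the two laws, with error at most $\delta'=\delta+2\delta^4<0.36$ under each. By data processing,
$$\mathrm{KL}(O_{(1+\gamma)\theta}\|O_\theta)\ge(1-2\delta')\ln\frac{1-\delta'}{\delta'}=\Omega(\log(1/\delta)).$$
By Lemma 10, the left side is $O\big(\varepsilon^2(s+cn)/(d\lambda)\big)$. Hence
$$s+cn=\Omega(\lambda n).\tag{11}$$

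Lemma 12 applies because $d\ge24$ and $u\ge3b$, and it gives $s=\Omega(n)$. So for the other blocks, where $c\le4$, inequality (11) implies $s=\Omega(\lambda n)$.

Let $q^*=\lfloor\min\{d/8,\,u/b\}\rfloor\ge\max\{3,\,\Delta/16\}$ and $w^*=\lfloor b/a\rfloor$. The map $x\mapsto\max\{1,\log x\}$ is 1-Lipschitz, so $\log^{(r)}q^*\ge\log^{(r)}\Delta-4$.

- If $\log^{(r)}q^*\ge16$, Lemma 11 gives $s=\Omega(n\log^{(r)}\Delta)$. Otherwise this already follows from $s=\Omega(n)$.
- If $w^*\ge2$, Lemma 13 gives $s=\Omega(n\log(b/a))$. Otherwise this also follows from $s=\Omega(n)$.

These two bounds prove the lower bound of Theorem 2. For a single message from Bob, Lemma 14 with $(w^*,q^*)$ gives $s=\Omega(n(b/a)\log\Delta)$, which is Theorem 3. ∎

### 4.6 Proof of the Lower Bound in Theorem 4

Use the $(1,q)$-block with $q=\lfloor\Delta/\log\Delta\rfloor$. Then $g=\log^{(r)}q=(1-o(1))\log^{(r)}\Delta$, and Lemma 11 gives $\lambda=(1-o(1))\,g\ln2$.

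Choose $\kappa\to\infty$ so slowly that $\kappa=o(g)$ and $\kappa=o(\varepsilon^2t)$. Put
$$n=\lceil\kappa d/\varepsilon^2\rceil,\qquad m=\lfloor a/n\rfloor,\qquad\theta_0=t/(mn).$$
Then $n=o(a)$ and $\theta_0=(1+o(1))/d$. The sets in (4) are legal inputs because $q\le u/a$.

Let $\theta$ range over $[\theta_0,(1+\sqrt\varepsilon)\theta_0]$. Throughout this interval $q\theta=o(1)$. Letting $\gamma\to0$ in Lemma 10 bounds the Fisher information of the output, uniformly in $\theta$:
$$J(\theta)\le(1+o(1))\,\frac{d}{g\ln2}\,(s\ln2+4n)=(1+o(1))\,\frac{ds}g+o\Big(\frac{d^2}{\varepsilon^2}\Big).\tag{12}$$

Estimate $\theta$ by $\hat\theta=\hat S/(mn)$. The variable $\bar S=S/(mn)$ has mean $\theta\ge\theta_0$ and variance at most $\theta/n=o(\varepsilon^2/d^2)$. By the triangle inequality in $L^2$,
$$\|\hat\theta-\theta\|_2\le\varepsilon\,\|\max\{\theta_0,\bar S\}\|_2+\|\bar S-\theta\|_2\le\varepsilon\theta+(1+\varepsilon)\sqrt{\theta/n}=(1+o(1))\,\frac\varepsilon d .$$

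The interval has length $\ell=\sqrt\varepsilon\,\theta_0$, so $4\pi^2/\ell^2=o(d^2/\varepsilon^2)$. Fact 7 therefore forces $\sup_\theta J(\theta)\ge(1-o(1))\,d^2/\varepsilon^2$. With (12), this gives $s\ge(1-o(1))\,dg/\varepsilon^2$. ∎

## 5. UPPER BOUND

Both upper bounds follow from one protocol.

**Lemma 15.** *Let $24t\le a\le b\le u/3$ and $k\ge d$. There is an $r$-round protocol of cost*
$$k\log^{(r)}\Delta+O\Big(k\Big(1+\log\frac ba+\log\log^{(r)}\Delta\Big)\Big)$$
*such that $\mathbb E(\hat S-S)^2\le\big(1+O(1/\log d)\big)\dfrac dk\max\{t,S\}^2$ on every input.*

Taking $k=(1+C/\log d)\,d/\varepsilon^2$, for a large enough constant $C$, gives the upper bound of Theorem 4.

For Theorem 2, take $k$ to be a large constant times $d/\varepsilon^2$. By Chebyshev's inequality the protocol is then $(\varepsilon,1/4)$-accurate. The median of $O(\log(1/\delta))$ independent runs, carried out in parallel, is $(\varepsilon,\delta)$-accurate.

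### 5.1 The protocol

We may assume $k\le a$, since replacing every element by the same number of copies leaves $d$, $\Delta$ and $b/a$ unchanged. We may also assume that the untruncated $r$-fold logarithm of $\Delta$ is at least 1. Otherwise we use the largest number of rounds for which it is, and its value is then below 2.

Put $w=b/a$ and $p=k/a$. Let $g_1=\log^{(r)}\Delta$ and $g_{i+1}=2^{g_i}$, so that $g_{r+1}=\Delta$. Define
$$\eta_i=\frac1{g_ig_{i+1}}\le\frac12,\qquad c_1=k+k^{2/3},\qquad c_i=6k\eta_{i-1}\quad(i\ge2).$$
Note that $g_i\ge2^{i-1}$, and that $\eta_i\ge1/\log^2\Delta$ for $i<r$.

**Filters** [9, 15]. To send a *filter of density $f$* for a set $C$, the players read the public coin as a sequence of random subsets of $[u]$, each containing every element independently with probability $f$. The sender names the first subset $F$ that contains $C$.

Elements outside $C$ lie in $F$ independently with probability $f$, and independently of the index. The index exceeds $\lceil kf^{-|C|}\rceil$ with probability at most $e^{-k}$. If it does not, it takes $|C|\log(1/f)+O(\log k)$ bits.

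The protocol is as follows.

1. Publicly sample $M\subseteq[u]$, taking each element independently with probability $p$. Put $C_0=B\cap M$ and $C_1=A\cap M$.
2. In round $i=1,\dots,r$, the holder of $C_i$ sends a filter $F_i$ of density $f_i$ for $C_i$. The receiver replaces $C_{i-1}$ by $C_{i+1}=C_{i-1}\cap F_i$. Round 1 is *regular*. A later round is regular if $|C_i|\le c_i$, which the sender announces with one bit.
   - In regular rounds, $f_1=\eta_1/w$ and $f_i=\eta_i$ for $i\ge2$.
   - As an exception, if $\Delta<d$ and round $r$ is regular, the sender describes $C_r$ exactly as a subset of $M$. Then $F_r=C_r$ and $f_r=0$.
   - In an irregular round, $f_i=1$ if $i<r$, and $f_r=1/2$.
3. The last receiver outputs $Z/p$, clipped to $[0,a]$, where
$$Z=\frac{|C_{r+1}|-f_r|C_{r-1}|}{1-f_r}.$$

Each message has a fixed length, chosen below. A message that does not fit is replaced by an arbitrary string.

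### 5.2 Proof of Lemma 15

We first analyze a run without length limits. Let $K=A\cap B\cap M$. By induction, $C_i\cap C_{i-1}=K$ for all $i$. Call the input *light* if $S\le a/\log^2\Delta$.

**The good event.** Let $\mathcal G$ be the event that all of the following hold.

- (a) $|C_1|\le c_1$ and $|C_0|\le2wk$. If $\Delta<d$, then $|M|\le2w\Delta k$. If the input is light, then $|K|\le2k/\log^2\Delta$.
- (b) Every regular round $i<r$ yields $|C_{i+1}\setminus K|\le4k\eta_i$.
- (c) Every filter index satisfies the bound above.

On $\mathcal G$ we have $|C_i\setminus K|\le2k$ for $1\le i\le r$, because $C_i$ is contained in $C_1$ or $C_2$. The same reasoning shows that, given (a) and the earlier instances of (b), the binomial variable in (b) has mean at most $2k\eta_i$.

Since $\Delta\le k$, we have $k/\log^2\Delta=\Omega(k^{1/3})$ and $r=O(\log k)$. Chernoff bounds therefore give
$$\Pr[\bar{\mathcal G}]=O(\log k)\,e^{-\Omega(k^{1/3})}=O(k^{-3}).$$

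**Cost.** On $\mathcal G$ the messages have the following lengths, apart from a total overhead of $O(r\log k)=O(k)$ bits. We use the fact that a subset of size at most $c$ of a known set of size at most $N$, where $c\le N$, takes at most $c\log(eN/c)+1$ bits.

- Round 1 takes at most $c_1(g_1+\log g_1+\log w+3)$ bits, whether it is a filter or an exact description. Here $k^{2/3}g_1=O(k)$.
- A regular filter in round $i\ge2$ takes at most $c_i\cdot2g_i=12k/g_{i-1}$ bits. These sum to $O(k)$.
- An exact description in round $r\ge2$ takes $c_r(\log w+O(\log\Delta))=O(k(1+\log w))$ bits.
- An irregular round takes nothing if $i<r$, and at most $|C_r|\le4k$ bits if $i=r$.

We fix the length of each message to be the largest bound that can apply to it. This gives the stated worst-case cost, and on $\mathcal G$ every message fits.

**Error.** Condition on all randomness except the membership in $F_r$ of elements outside $C_r$. This determines whether $\mathcal G$ holds. Under this conditioning $Z$ has mean $|K|$ and variance
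$$v=|C_{r-1}\setminus K|\,\frac{f_r}{1-f_r}.$$
Since $|K|\sim\mathrm{Bin}(S,p)$,
$$\mathbb E[(Z-pS)^2;\ \mathcal G]\le pS+\max_{\mathcal G}v .$$

Put $\tau=p\max\{t,S\}\ge k/d$. The first term satisfies $pS/\tau^2\le d/k$. For the second term there are two cases.

- *The input is light.* On $\mathcal G$ we have $|K|\le2k\eta_i$ for all $i<r$. By (b) and induction, every round is regular. If $\Delta<d$, then $v=0$. If $\Delta=d$, then $v\le4k\eta_r=4k/(d\log d)$. In both cases $v/\tau^2\le4d/(k\log d)$.
- *The input is not light.* On $\mathcal G$ we always have $v\le2k$, and now $\tau\ge k/\log^2\Delta$. So $v/\tau^2\le2(\log^4d)/k=O(d/(k\log d))$.

Clipping can only reduce the error. Outside $\mathcal G$ the squared error is at most $a^2\le k^2\max\{t,S\}^2$, which contributes $O(1/k)\max\{t,S\}^2$ in expectation. Adding the three contributions proves Lemma 15, and completes the proofs of Theorems 2 and 4. ∎
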